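# A polynomial gap between multipartite transformation rates and finite sets of entanglement measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider asymptotic transformations between pure $k$-partite states by LOCC and sublinear quantum communication. The optimal rate is known to be the infimum of the bounds given by all fully additive, asymptotically continuous entanglement measures. We show that restricting this infimum to a finite set of measures, however large, costs a factor polynomial in $k$ in the worst case. For every finite set there are two pure states, of dimension depending on the set, on which all of its members agree, although the rate from the first state to the second is $O(k^{-1/38})$. Similarly, for every finite set of pure reference states there is a pure state of which only a fraction $O(k^{-1/38})$ survives conversion into the reference states and back. Marginal entropies and EPR pairs lose at most a factor $k-1$, so in both problems the smallest possible loss is $k^{\Theta(1)}$.

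## 1 Introduction

For pure states of two parties, the entropy of entanglement determines every asymptotic transformation rate under local operations and classical communication (LOCC) [2, 3]. With more parties the marginal entropies no longer suffice: two GHZ states and a triangle of EPR pairs have the same entropies but are not asymptotically equivalent [5].

Vrana [1] proved that the rates can still be recovered from entanglement measures if all of them are used. Let $R(\varphi\to\psi)$ be the optimal rate under LOCC with sublinear quantum communication and vanishing error. Let $\mathcal F_k^{\rm pure}$ be the set of functions on pure $k$-partite states that are fully additive, monotone on average under LOCC, asymptotically continuous, and equal to $1$ on the GHZ state. Then [1, Theorem 1.1]

$$R(\varphi\to\psi)=\inf_{\substack{E\in\mathcal F_k^{\rm pure}\\ E(\psi)\ne0}}\frac{E(\varphi)}{E(\psi)}.\tag{1}$$

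The closest analogue of the bipartite theory would be a version of (1) with finitely many measures. A companion question, raised by Bennett, Popescu, Rohrlich, Smolin and Thapliyal [4], is whether finitely many states generate all pure states reversibly. Particular candidates were excluded in [5, 6], and two recent preprints exclude every finite set, already for three qubits [7, 8]. For single-copy transformations of mixed states, finite complete sets of monotones were ruled out under regularity assumptions in [9, 10].

These obstructions concern exact descriptions, and leave room for good approximate ones. For three parties, a bound of Streltsov, Meignant and Eisert [11] implies that the marginal entropies give every rate within a factor $2$. For $k$ parties, standard tools give a factor $k-1$ (Proposition 5.2). One might expect this factor to shrink as more measures are added, since their number may depend arbitrarily on $k$. Our main result is that it remains polynomial.

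**Theorem 1.1.** *For every $k\ge2$ and every finite set $\mathcal E\subseteq\mathcal F_k^{\rm pure}$ there are pure $k$-partite states $\varphi,\psi$ such that $E(\varphi)=E(\psi)>0$ for all $E\in\mathcal E$, and*
$$R(\varphi\to\psi)\le 20\,k^{-1/38}.$$

The same construction limits the efficiency of finite generating sets.

**Theorem 1.2.** *For every $k\ge2$ and every finite set $\mathcal G$ of entangled pure $k$-partite states there is an entangled pure state $\psi$ such that*
$$R(\psi\to\chi)\,R(\chi\to\psi)\le20\,k^{-1/38}$$
*whenever $\chi$ is a nonempty tensor product of members of $\mathcal G$, with repetitions allowed.*

The local dimensions are finite but depend on $\mathcal E$ or $\mathcal G$. The estimates are nontrivial only for very large $k$, and their content is the polynomial growth of the loss. To our knowledge, no lower bound growing with $k$ was known for arbitrary finite sets in either problem.

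The examples are states $\omega_q$ defined by the same formulas over different finite fields $\mathbb F_q$. By compactness, finitely many measures must take nearly proportional values on two of them. We prove that, nevertheless, the state over a small field is a poor resource for the state over a much larger field.

In Section 3 we show that an LOCC transformation between these states yields a classical encoding of data over the large field by data over the small one. In Section 4 we prove that the encoding must be long. If it were short, one could reveal a sample that hides most of the encoded data and still saves two messages in a pointer chasing problem. Section 5 derives the theorems.

Several ingredients are adapted from theoretical computer science: conditioning to remove correlations [12], isolating a maximal set of low-entropy coordinates [13], the leftover hash lemma [14], and the round-by-round analysis of pointer chasing [15]. The underlying conflict between secrecy and local computation of high degree also appears in multiplicative secret sharing [16].

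## 2 Notations

We write $\log$ for the binary logarithm, $h$ for the binary entropy and $[n]=\{1,\dots,n\}$. A rate $r$ from $\varphi$ to $\psi$ is *achievable* if, for every $\delta>0$, LOCC can transform $\varphi^{\otimes n}\otimes\mathrm{GHZ}^{\otimes\lfloor\delta n\rfloor}$ into $\psi^{\otimes\lceil rn\rceil}$ with fidelity tending to $1$. The supremum of achievable rates is $R(\varphi\to\psi)$.

Besides (1), we use two properties of every $E\in\mathcal F_k^{\rm pure}$ from [1, Section 3 and Theorem 4.2]. On a Hilbert space $\mathcal H$ we have $0\le E\le\log\dim\mathcal H$. Moreover,

$$E(\sqrt p\,\varphi\oplus\sqrt{1-p}\,\psi)=pE(\varphi)+(1-p)E(\psi)+h(p),\tag{2}$$

where $\oplus$ denotes superposition with orthogonal supports at every party.

Random variables take finitely many values, and $H$ and $I$ are Shannon entropy and mutual information. If $X$ takes values in a specified set $\mathcal X$, its *deficit* given $V$ is
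$$\Delta(X|V)=\log|\mathcal X|-H(X|V)\ge0.$$
We use the following identities without comment:
$$\Delta(X|V,V')=\Delta(X|V)+I(X:V'|V),$$
$$\Delta(X,Y|V)=\Delta(X|V)+\Delta(Y|X,V)=\Delta(X|V)+\Delta(Y|V)+I(X:Y|V).$$
In particular, deleting coordinates of a tuple cannot increase its deficit. The restriction of a tuple $X$ to a set of coordinates $S$ is $X_S$. When $S$ is determined by $V$, we compute $\Delta(X_S|V)$ for each value of $V$ and average.

We need one consequence of Marton's transportation inequality [17]. A random word $\lambda\in\mathcal A^n$ can be coupled with a uniform word $\lambda^*\in\mathcal A^n$ so that

$$\mathbb E\,|\{l:\lambda_l\ne\lambda^*_l\}|\le\sqrt{n\,\Delta(\lambda)}.\tag{3}$$

## 3 From LOCC transformations to encodings

A finite set $\Omega$ and maps $\pi_j:\Omega\to\mathcal X_j$ into finite sets, $j\in[k-1]$, define the $k$-partite state
$$|\Omega,\pi\rangle=\frac1{\sqrt{|\Omega|}}\sum_{z\in\Omega}|z\rangle\otimes|\pi_1(z)\rangle\otimes\cdots\otimes|\pi_{k-1}(z)\rangle.$$
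Its $n$th tensor power has the same form, with the set $\Omega^n$ and the maps applied to each copy. Transformations between such states satisfy a classical necessary condition.

**Lemma 3.1.** *Let $\varphi=|\Omega,\pi\rangle$ and $\psi=|\Omega',\pi'\rangle$, and suppose that an LOCC channel $\Lambda$ satisfies $\langle\psi|\Lambda(|\varphi\rangle\langle\varphi|)|\psi\rangle\ge1/2$. Then there are maps $f_j:\mathcal X_j\to\mathcal X'_j$ and random variables $Z\in\Omega$, $Z'\in\Omega'$ such that $\Delta(Z')\le k$ and*
$$\pi'_j(Z')=f_j(\pi_j(Z))\qquad\text{for all }j.$$

*Proof.* For a tuple $f=(f_j)_j$, let $\Omega'_f$ be the set of those $z'$ for which some $z$ satisfies $\pi'_j(z')=f_j(\pi_j(z))$ for all $j$. Put $\beta=\max_f|\Omega'_f|/|\Omega'|$. It is enough to prove $\beta\ge2^{-k}$. We can then take $Z'$ uniform on a largest $\Omega'_f$, and choose a corresponding $Z$ for each of its values.

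The channel has Kraus operators of product form. Fix one of them, $A=A_0\otimes\cdots\otimes A_{k-1}$. Choose all values $f_j(x)$ independently, with probabilities
$$p_j(x'|x)=\frac{|\langle x'|A_j|x\rangle|^2}{\|A_j|x\rangle\|^2},$$
and arbitrarily if $A_j|x\rangle=0$. Define random matrices $B_j$ by
$$\langle x'|B_j|x\rangle=\frac{\mathbf 1[f_j(x)=x']}{p_j(x'|x)}\,\langle x'|A_j|x\rangle,$$
with a zero entry wherever $A_j$ has one.

Then $\mathbb EB_j=A_j$. The entries in a row of $B_j$ are independent, and the entry in column $x$ has variance at most $\|A_j|x\rangle\|^2$. Writing $\mathrm{diag}$ for the diagonal part, we obtain for every $x'$

$$\mathbb E\,B_j^*|x'\rangle\langle x'|B_j\le A_j^*A_j+\mathrm{diag}(A_j^*A_j).\tag{4}$$

The random amplitude
$$\alpha(z')=\langle z',\pi'_1(z'),\dots,\pi'_{k-1}(z')|A_0\otimes B_1\otimes\cdots\otimes B_{k-1}|\varphi\rangle$$
vanishes unless $z'\in\Omega'_f$, and $\langle\psi|A|\varphi\rangle=|\Omega'|^{-1/2}\,\mathbb E\sum_{z'}\alpha(z')$. By the Cauchy–Schwarz inequality, the independence of the $B_j$, and (4),
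$$|\langle\psi|A|\varphi\rangle|^2\le\beta\sum_{z'}\mathbb E|\alpha(z')|^2\le\beta\,\langle\varphi|\big(\mathrm{id}\otimes(\mathrm{id}+\mathrm{diag})^{\otimes(k-1)}\big)(A^*A)|\varphi\rangle.$$
Now sum over the Kraus operators. The operators $A^*A$ add up to the identity, so $1/2\le2^{k-1}\beta$. ∎

We turn to the construction. Fix integers $C\ge1$ and $k\ge(10C)^{38}$, and set
$$L=25C^2,\qquad D=8LC,\qquad b=2LDC,\qquad T_0=120b,\qquad T=T_0^2+T_0.$$
Then $b=10^4C^6$ and $T\le1.45\cdot10^{12}C^{12}$, which gives $LT^3\le k$.

Let $q$ be a power of $2$ and let $\mathbb K_q$ be the field of order $q^D$. Choosing a basis, we identify $\mathbb K_q$ with the space of polynomials over $\mathbb F_q$ of degree less than $D$. Thus an element of $\mathbb K_q$ can be evaluated at a point of $\mathbb F_q$. On $\mathbb K_q^2$ we use the dot product $\alpha\cdot\beta=\alpha^{(1)}\beta^{(1)}+\alpha^{(2)}\beta^{(2)}$, computed in $\mathbb K_q$.

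A *block* is an element of $\mathcal B_q=(\mathbb K_q^2)^{\mathbb Z_L}$, where $\mathbb Z_L$ is represented by $1,\dots,L$. For blocks $x,y,w$ and a shift $s\in\mathbb Z_L$, define points of $\mathbb F_q$ by

$$v_0=x_1^{(2)}(0),\qquad v_{2a-1}=(y_a\cdot w_{a+s})(v_{2a-2}),\qquad v_{2a}=x_a^{(1)}(v_{2a-1})\tag{5}$$

for $a=1,\dots,L$, and let $\Gamma_s(x,y,w)=v_{2L}$. On tuples of blocks, $\Gamma_s$ acts on each copy separately.

**Definition 3.2.** The state $\omega_q$ is $|\Omega,\pi\rangle$, where $\Omega=\mathbb F_q\times\mathcal B_q^T$ and the maps $\pi_j$ send $z=(z_0,z_1,\dots,z_T)$ to

1. $(z_0,z_t)$, with one party for each $t\in[T]$;
2. $(z_0,\Gamma_s(z_{t_1},z_{t_2},z_{t_3}))$, with one party for each $s\in\mathbb Z_L$ and each ordered triple of distinct indices in $[T]$;
3. $z_0$, for all remaining parties.

There are enough parties because $1+T+LT(T-1)(T-2)\le LT^3$. The coordinate $z_0$ contributes a tensor factor $\mathrm{GHZ}^{\otimes\log q}$, and the total dimension is $q^\kappa$ with $\kappa$ independent of $q$. Therefore

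$$\log q\le E(\omega_q)\le\kappa\log q\qquad\text{for all }E\in\mathcal F_k^{\rm pure}.\tag{6}$$

We will study transformations of $\omega_q^{\otimes n}$ into $\omega_Q^{\otimes m}$, where $m,n\ge1$ and

$$n\log q\le CN,\qquad N:=m\log Q.\tag{7}$$

In this section and the next, $o(N)$ stands for a term whose ratio to $N$ tends to zero as $\min\{q,\log Q/\log q\}\to\infty$. Here $k$ and $C$ are fixed, and the convergence is uniform in $m$, $n$ and the distributions involved. In particular, $k$, $m$ and $n$ are $o(N)$, and so is

$$\sqrt{mn}\,\log q\le N\sqrt{C\log q/\log Q}.\tag{8}$$

An encoding given by Lemma 3.1 may correlate the blocks arbitrarily. Since every triple of blocks is represented among the parties, we can pass to a nearly independent triple by the conditioning argument of [12].

**Proposition 3.3.** *Assume (7), and suppose that LOCC transforms $\omega_q^{\otimes n}$ into $\omega_Q^{\otimes m}$ with squared fidelity at least $1/2$. Then there are random variables $X,Y,W\in\mathcal B_q^n$ and $X',Y',W'\in\mathcal B_Q^m$ such that*

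*(i) $X'$, $Y'$, $W'$ are functions of $X$, $Y$, $W$, respectively;*

*(ii) $\Gamma_s(X',Y',W')$ is a function of $\Gamma_s(X,Y,W)$ for every $s$;*

*(iii) the quantity*
$$\eta:=I(Y:W)+I(X:Y,W)+\Delta(X')+\Delta(Y')+\Delta(W')$$
*is at most $N/20+o(N)$.*

*Proof.* Take $Z=(Z_0,\dots,Z_T)$ and $Z'=(Z'_0,\dots,Z'_T)$ from Lemma 3.1, where each component collects all copies. By (7), $H(Z_t)\le bN$ for every $t$.

Let $\sigma$ be an independent uniform permutation of $[T]$, and put
$$\Xi_t=(\sigma,Z_0,Z_{\sigma(1)},\dots,Z_{\sigma(t)}),\qquad H_t=H(Z_{\sigma(t+1)}|\Xi_t).$$
By symmetry, $H(Z_{\sigma(t')}|\Xi_t)=H_t$ for all $t'>t$. Hence the triple $(X,Y,W)=(Z_{\sigma(t+1)},Z_{\sigma(t+2)},Z_{\sigma(t+3)})$ satisfies
$$I(Y:W|\Xi_t)+I(X:Y,W|\Xi_t)=2H_t-H_{t+1}-H_{t+2}.$$
The sum of the right hand side over $0\le t<T_0$ is at most $3bN$. Fix $t$ in this range for which the term is at most $3bN/T_0=N/40$.

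By symmetry and superadditivity of the deficit,
$$(T-t)\,\Delta(Z'_{\sigma(t+1)}|\Xi_t)\le\Delta(Z'|\Xi_t)\le k+T_0bN.$$
Since $T-t\ge T_0^2$, each of the three corresponding primed blocks has deficit at most $N/120+o(N)$ given $\Xi_t$.

Thus (iii) holds on average over $\Xi_t$, and we condition on a value for which it holds. This fixes $\sigma$ and $Z_0$. The parties of the first two kinds in Definition 3.2 then give (i) and (ii). ∎

## 4 A lower bound on the length of encodings

Our aim is to show that the variables in Proposition 3.3 cannot exist when $q$ and $\log Q/\log q$ are large.

The entries of $Y$ are indexed by $[n]\times\mathbb Z_L$, and those of $Y'$ by $\mathcal I=[m]\times\mathbb Z_L$. Put $\ell=D\log Q$. An entry of $Y'$ has $2\ell$ bits, whereas any random subset of $\mathcal I$ has entropy at most $mL=o(N)$. For $\lambda\in\mathbb Z_L^n$, define the sample
$$Y[\lambda]=\big(\lambda,(Y_{l,\lambda_l})_{l\in[n]}\big).$$

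A sample may expose some entries of $Y'$. The next lemma says that the exposed positions can be chosen independently of $\lambda$. This is the step that needs $Q$ to be much larger than $q$.

**Lemma 4.1.** *Assume (7), and let $Y'\in\mathcal B_Q^m$ be a function of a random variable $Y\in\mathcal B_q^n$. There is a random set $J\subseteq\mathcal I$, jointly distributed with $Y$, such that for $\lambda$ uniform and independent of $(Y,J)$:*

*(i) $\ell\,\mathbb E|J|\le2DCN+\Delta(Y')+o(N)$;*

*(ii) every random set $S$ with $J\subseteq S\subseteq\mathcal I$, however it is correlated with $(Y,J,\lambda)$, satisfies*
$$H(Y'_S|S,J,Y'_J,Y[\lambda])\ge\ell\,\mathbb E|S\setminus J|-o(N).$$

*Proof.* Choose the conditional distribution of $J$ given $Y$ to maximize
$$\Phi(J)=\ell\,\mathbb E|J|-H(Y'_J|J,Y[\lambda]),$$
where $\lambda$ is always taken uniform and independent of $(Y,J)$. The maximum exists by compactness, and is nonnegative because the empty set is allowed.

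Given $\lambda$, the sample has at most $2Dn\log q\le2DCN$ bits. Therefore
$$\begin{aligned}\ell\,\mathbb E|J|&\ge H(Y'_J|J,Y[\lambda])\\&\ge H(Y'|J,Y[\lambda])-2\ell\,(mL-\mathbb E|J|)\\&\ge2\ell\,\mathbb E|J|-\Delta(Y')-mL-2DCN,\end{aligned}$$
which proves (i).

For (ii), note that $\Delta(\lambda|Y,S)=I(\lambda:S|Y)\le mL$. Apply (3) for each value of $(Y,S)$ and use concavity of the square root. We obtain a uniform word $\lambda^*$, independent of $(Y,S)$, that differs from $\lambda$ in at most $\sqrt{nmL}$ positions on average.

To recover $Y[\lambda]$ from $Y[\lambda^*]$, it suffices to specify $\lambda$ and the sampled entries at those positions. By (8),
$$H(Y[\lambda]\,|\,Y[\lambda^*])\le n\log L+2D\sqrt{nmL}\,\log q=o(N).$$
Maximality of $J$ now gives
$$H(Y'_S|S,Y[\lambda])\ge H(Y'_S|S,Y[\lambda^*])-o(N)\ge\ell\,\mathbb E|S|-\Phi(J)-o(N).$$
By the chain rule, the left hand side is at most
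$$H(J)+H(Y'_J|J,Y[\lambda])+H(Y'_S|S,J,Y'_J,Y[\lambda]).$$
Substituting the definition of $\Phi(J)$ proves (ii). ∎

We next show that a dot product stays hidden unless both of its factors are exposed. Because the exposed sets do not depend on $\lambda$, a suitable shift keeps them mostly apart.

**Proposition 4.2.** *In the situation of Proposition 3.3, let $q$ and $\log Q/\log q$ be sufficiently large. There are a shift $s$ and a random variable $\Theta$, conditionally independent of $X$ given $(Y,W)$, such that $\Theta$ determines*

*(i) for every $l\in[n]$, an index $\lambda_l\in\mathbb Z_L$ and the polynomial $Y_{l,\lambda_l}\cdot W_{l,\lambda_l+s}$;*

*(ii) a set $U\subseteq[m]$ with $\mathbb E|U|\ge m/2$, for which the polynomials $P_{i,a}=Y'_{i,a}\cdot W'_{i,a+s}$ satisfy*
$$\Delta(P_{U\times\mathbb Z_L}|\Theta)\le4\eta+o(N).$$

*Proof.* Generate $J$ from $Y$ and $J_W$ from $W$ as in Lemma 4.1, using independent auxiliary randomness. Let $\lambda$ be uniform and independent of everything so far. For a shift $s$, put
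$$\Theta=(Y[\lambda],W[\lambda+s],J,J_W),\qquad K=\{(i,a):(i,a+s)\in J_W\},$$
where $s$ is added to every letter of $\lambda$. The conditional independence and (i) are immediate. Let $U$ consist of those $i$ for which $\{i\}\times\mathbb Z_L$ is disjoint from $J\cap K$.

We first choose $s$. Suppose that $J$ and $J_W$ have $c$ and $c'$ elements in $\{i\}\times\mathbb Z_L$. The fraction of shifts for which $i\notin U$ is at most
$$\min\{1,cc'/L\}\le\sqrt{cc'/L}\le\frac{c+c'}{10C}.$$
Since $\ell m=DN$, Lemma 4.1(i) and the bound on $\eta$ give $\mathbb E(|J|+|J_W|)\le5Cm$. Hence some $s$ satisfies $\mathbb E|U|\ge m/2$, and we fix it.

Next we prove an entropic form of the leftover hash lemma. Write
$$V=(J,Y'_J,Y[\lambda]),\qquad \overline W=(W,J_W),\qquad\mu=I(Y:W).$$
By construction, $I(Y',V:\overline W)\le\mu$. Let $Y''$ be a conditionally independent copy of $Y'$ given $(V,\overline W,P)$, and let $S\supseteq J$ be the set of positions where $Y'$ and $Y''$ agree. As $P$ is a function of $(Y',\overline W)$,

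$$\begin{aligned}H(P|V,\overline W)&=H(Y'|V,\overline W)-H(Y''|Y',V,\overline W)\\&\ge H(Y'|V)-\mu-H(Y''|Y',V)+I(Y'':W'|Y',V).\end{aligned}\tag{9}$$

The two copies are exchangeable given $V$. Together with Lemma 4.1(ii), this yields
$$\begin{aligned}H(Y''|Y',V)=H(Y'|Y'',V)&\le H(S)+H(Y'|S,Y'_S,V)\\&\le H(Y'|V)-\ell\,\mathbb E|S\setminus J|+o(N).\end{aligned}$$

For $(i,a)\notin S$, the equation $(Y'_{i,a}-Y''_{i,a})\cdot W'_{i,a+s}=0$ confines $W'_{i,a+s}$ to a line in $\mathbb K_Q^2$. Thus $\Delta(W'|Y',Y'',V)\ge\ell\,\mathbb E|S^c|$, while $\Delta(W'|Y',V)\le\Delta(W')+\mu$. It follows that
$$I(Y'':W'|Y',V)\ge\ell\,\mathbb E|S^c|-\Delta(W')-\mu.$$
Inserting both estimates in (9), we get
$$H(P|V,\overline W)\ge\ell\,\mathbb E|J^c|-\Delta(W')-2\mu-o(N).$$
The pair $(V,\overline W)$ determines $\Theta$ and $P_J$, so

$$\Delta(P_{J^c}|\Theta,P_J)\le\Delta(W')+2\mu+o(N).\tag{10}$$

The word $\lambda+s$ is uniform and independent of $(W,J_W)$. The same argument therefore applies with $Y$ and $W$ exchanged, and gives

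$$\Delta(P_{K^c}|\Theta)\le\Delta(Y')+2\mu+o(N).\tag{11}$$

Finally, $U\times\mathbb Z_L$ is contained in the disjoint union of $J\setminus K$ and $J^c$. By (10) and (11),
$$\Delta(P_{U\times\mathbb Z_L}|\Theta)\le\Delta(P_{J\setminus K}|\Theta)+\Delta(P_{J^c}|\Theta,P_{J\setminus K})\le4\eta+o(N).\qquad∎$$

The next two statements bound the number of messages needed to follow a path such as (5). They hold for all $m$ and $Q$. A tuple of polynomials is evaluated at a tuple of points coordinatewise.

**Lemma 4.3.** *Let $F\in\mathbb K_Q^m$ and $O$ be random variables, and let $u\in\mathbb F_Q^m$ be a function of $O$. Then*
$$\Delta(F(u)|O)\le\Delta(u|F)+\frac{\Delta(F)}D+I(O:F)+m\log D.$$

*Proof.* Take conditionally independent copies $O^1,\dots,O^D$ of $O$ given $F$, with associated points $u^1,\dots,u^D$. Then $I(F:O^1,\dots,O^D)\le D\,I(O:F)$.

Let $c_j$ count the coordinates $i$ for which $u^j_i\in\{u^1_i,\dots,u^{j-1}_i\}$. By polynomial interpolation, the points $u^j$ and the values $F(u^j)$ leave at most $Q^{c_1+\dots+c_D}$ possibilities for $F$. Consequently
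$$\begin{aligned}D\,H(F(u)|O)&\ge H(F(u^1),\dots,F(u^D)|O^1,\dots,O^D)\\&\ge Dm\log Q-\Delta(F)-D\,I(O:F)-\sum_j\mathbb Ec_j\log Q.\end{aligned}$$

Each coordinate of $u^j$ can be described either by naming an earlier copy that it repeats, or by declaring it new and giving its value. Hence
$$H(u|F)=H(u^j|F,u^1,\dots,u^{j-1})\le m\log D+(m-\mathbb Ec_j)\log Q.$$
This says that $\mathbb Ec_j\log Q\le\Delta(u|F)+m\log D$. Substitute in the previous inequality and divide by $D$. ∎

**Proposition 4.4.** *Let $O_0,O_1$ be random variables, and write $O_r=O_{r\bmod2}$. Let $F_0\in\mathbb F_Q^m$ and $F_1,\dots,F_{2L}\in\mathbb K_Q^m$, where $F_r$ is a function of $O_r$. Set $u_0=F_0$ and $u_r=F_r(u_{r-1})$.*

*Let $M=(M_0,\dots,M_{2L-2})$, where $M_r$ is a function of $(O_r,M_0,\dots,M_{r-1})$. If $M$ determines $u_{2L}$, then*
$$m\log Q\le\Delta(F_0)+3I(O_0:O_1)+\frac{\Delta(F_0,\dots,F_{2L})+H(M)}D+2Lm\log D.$$

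*Proof.* Let $M_{2L-1}$ and $M_{2L}$ be empty, and define
$$\Pi_r=(M_0,F_0,\dots,M_{r-1},F_{r-1}),\qquad\epsilon_r=\Delta(u_r|\Pi_r,O_{r+1}),\qquad\mu_r=I(O_0:O_1|\Pi_r).$$
Then $\epsilon_0\le\Delta(F_0)+\mu_0$ and $\epsilon_{2L}=m\log Q$.

Both $\Pi_{r+1}$ and $u_r$ are functions of $(\Pi_r,O_r)$. This implies
$$\mu_r-\mu_{r+1}=I(\Pi_{r+1}:O_{r+1}|\Pi_r)\ge0,\qquad\epsilon_{r+1}=\Delta(F_{r+1}(u_r)|\Pi_r,O_r).$$
For $0\le r<2L$, apply Lemma 4.3 conditionally on $\Pi_r$. Since $\Delta(u_r|\Pi_r,F_{r+1})\le\epsilon_r$, we obtain

$$\epsilon_{r+1}\le\epsilon_r+\frac{\Delta(F_{r+1}|\Pi_r)}D+I(O_r:F_{r+1}|\Pi_r)+m\log D.\tag{12}$$

The variable $F_{r+1}$ is determined by $O_{r+1}$ and is also part of $\Pi_{r+2}$. Therefore
$$I(O_r:F_{r+1}|\Pi_r)=I(\Pi_{r+1}:F_{r+1}|\Pi_r)+I(O_r:F_{r+1}|\Pi_{r+1})\le\mu_r-\mu_{r+2},$$
and these terms sum to at most $2\mu_0$. For the deficits, the chain rule gives
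$$\sum_r\Delta(F_{r+1}|\Pi_r)\le\sum_r\Delta(F_{r+1}|M,F_0,\dots,F_r)\le\Delta(F_0,\dots,F_{2L})+H(M).$$
Summing (12) over $r$ proves the claim. ∎

We can now bound the rate between the states of Definition 3.2.

**Theorem 4.5.** *Let $C\ge1$ and $k\ge(10C)^{38}$ be integers. If $q$ and $Q$ are powers of $2$ such that $q$ and $\log Q/\log q$ are sufficiently large in terms of $k$ and $C$, then*
$$R(\omega_q\to\omega_Q)\le\frac1C\cdot\frac{\log q}{\log Q}.$$

*Proof.* Suppose that a larger rate is achievable. The auxiliary GHZ states can be taken from an arbitrarily small proportion of additional copies of $\omega_q$. Hence the hypotheses of Proposition 3.3 hold for some $m,n$. Take the resulting random variables, and take $s,\Theta,U$ from Proposition 4.2.

Condition on a value of $\Theta$. Give $O_0=X$ to Alice and $O_1=(Y,W)$ to Bob. They can compute $\Gamma_s(X,Y,W)$ with alternating messages $M_0,\dots,M_{2L-2}\in\mathbb F_q^n$, Alice speaking first, as follows.

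In copy $l$, let $a=\lambda_l$ and let $v_0,\dots,v_{2L}$ be the path (5). The $l$th coordinate of $M_r$ is $v_r$ for $r<2a-2$, and $v_{r+2}$ for $r\ge2a-2$. At step $2a-2$, Alice computes $v_{2a-2}$ and applies the polynomial $Y_{l,a}\cdot W_{l,a+s}$, which is known from $\Theta$. She then applies her own polynomial to obtain $v_{2a}$. At every other step, the sender either announces $v_0$ or applies one of their own polynomials to the preceding message.

The last message is $\Gamma_s(X,Y,W)$, and it determines $\Gamma_s(X',Y',W')$. Thus Proposition 4.4 applies to the paths (5) of $(X',Y',W')$ in the copies belonging to $U$. The variables $F_r$ with even index consist of distinct coefficients of $X'$, and those with odd index form $P_{U\times\mathbb Z_L}$.

It remains to average over $\Theta$. Put $\nu=I(X:Y,W|\Theta)$. Since $\Theta$ is conditionally independent of $X$ given $(Y,W)$,
$$\Delta(X'|\Theta)+\nu\le\Delta(X')+I(X:\Theta)+\nu=\Delta(X')+I(X:Y,W)\le\eta.$$
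Therefore $\Delta(F_0|\Theta)+3\nu\le3\eta$, and
$$\Delta(F_0,\dots,F_{2L}|\Theta)\le\Delta(X'|\Theta)+\Delta(P_{U\times\mathbb Z_L}|\Theta)+\nu\le5\eta+o(N).$$
Also $H(M|\Theta)\le2LCN=DN/4$. Proposition 4.4 now gives
$$\frac N2\le\mathbb E|U|\log Q\le3\eta+\frac{5\eta}D+\frac N4+o(N)\le\frac9{20}N+o(N),$$
where we used $D\ge5$ and $\eta\le N/20+o(N)$. This is impossible when $q$ and $\log Q/\log q$ are large. ∎

## 5 Finite sets of measures and states

For $k<10^{38}$ both theorems of the introduction are trivial, with the GHZ state as the example. Otherwise let $C=\lfloor k^{1/38}/10\rfloor$, so that $1/C<20k^{-1/38}$. Put
$$q_j=2^{j!},\qquad e_j(E)=\frac{E(\omega_{q_j})}{\log q_j}.$$
By (6), $1\le e_j(E)\le\kappa$. By (1) and Theorem 4.5, for all sufficiently large $j$ and all $j'>j$,

$$\inf_{E\in\mathcal F_k^{\rm pure}}\frac{e_j(E)}{e_{j'}(E)}\le\frac1C.\tag{13}$$

*Proof of Theorem 1.1.* Write $v(\tau)=(E(\tau))_{E\in\mathcal E}$ for a pure state $\tau$. Since $\mathcal E$ is finite, the vectors $(e_j(E))_{E\in\mathcal E}$ have a convergent subsequence. Let $j<j'$ tend to infinity along it, and set
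$$\varphi_0=\omega_{q_j}^{\otimes j'!/j!},\qquad\psi_0=\omega_{q_{j'}},\qquad d=\log q_{j'}.$$
Then $v(\varphi_0)-v(\psi_0)=o(d)$, whereas $R(\varphi_0\to\psi_0)\le1/C$ by (1) and (13).

We correct the remaining difference using (2). Fix states $\chi_i$ whose vectors $v(\chi_i)$ form a basis of the span of all $v(\tau)$. Then
$$v(\varphi_0)-v(\psi_0)=\sum_ix_i\,v(\chi_i),\qquad x_i=o(d).$$
Let $\mathbf 1$ denote a product state. For $x\ge0$ with fractional part $p$, define
$$\chi^{[x]}=\chi^{\otimes\lfloor x\rfloor}\otimes(\sqrt p\,\chi\oplus\sqrt{1-p}\,\mathbf 1).$$
By (2), $E(\chi^{[x]})=xE(\chi)+h(p)$ and $E(\mathbf 1^{[x]})=h(p)$.

If $x_i\ge0$, tensor $\psi_0$ with $\chi_i^{[x_i]}$ and $\varphi_0$ with $\mathbf 1^{[x_i]}$. If $x_i<0$, exchange the roles and use $|x_i|$. The resulting states $\varphi,\psi$ satisfy $v(\varphi)=v(\psi)$.

Uniformly over $E\in\mathcal F_k^{\rm pure}$, we have $E(\varphi)\le E(\varphi_0)+o(d)$ and $E(\psi)\ge E(\psi_0)\ge d$. Hence (1) gives $R(\varphi\to\psi)\le1/C+o(1)$, which is eventually below $20k^{-1/38}$. ∎

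**Remark 5.1.** Giving up full additivity does not help. Suppose only that $E\ge0$, $E(\mathrm{GHZ})=1$, and $E(\varphi)\ge rE(\psi)$ for every achievable rate $r$. Such a function is additive on tensor powers and satisfies (6). For any finite set of these functions, the first paragraph of the proof gives states with $R(\varphi_0\to\psi_0)\le1/C$ for which all the ratios $E(\varphi_0)/E(\psi_0)$ are arbitrarily close to $1$.

*Proof of Theorem 1.2.* Let $\rho=20k^{-1/38}$ and write $\mathcal G=\{\chi_i\}_i$. Suppose that for every $j$ some product $\chi=\bigotimes_i\chi_i^{\otimes a_{ij}}$ satisfies
$$R(\omega_{q_j}\to\chi)\,R(\chi\to\omega_{q_j})>\rho.$$
Put $x_{ij}=a_{ij}R(\omega_{q_j}\to\chi)/\log q_j$. By (1), every $E\in\mathcal F_k^{\rm pure}$ satisfies
$$e_j(E)\ge\sum_ix_{ij}E(\chi_i)\ge\rho\,e_j(E).$$

Each $\chi_i$ has a nonzero marginal entropy, and marginal entropies belong to $\mathcal F_k^{\rm pure}$. The first inequality therefore bounds the $x_{ij}$, and we pass to a subsequence along which they converge. For $j<j'$ tending to infinity in this subsequence,
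$$e_j(E)\ge\sum_ix_{ij'}E(\chi_i)-o(1)\ge\rho\,e_{j'}(E)-o(1),$$
uniformly in $E$. Since $e_{j'}(E)\ge1$ and $\rho>1/C$, this contradicts (13). ∎

For comparison we record the converse bound, which combines known results. Let $H_A(\psi)$ be the entropy of the marginal of $\psi$ on a set $A$ of parties.

**Proposition 5.2.** *Let $\varphi,\psi$ be pure $k$-partite states with $H_A(\varphi)\ge rH_A(\psi)$ for all $A$. Then $R(\varphi\to\psi)\ge r/(k-1)$, by a protocol that first converts $\varphi$ into EPR pairs.*

*Proof.* The function $A\mapsto H_A(\psi)$ is symmetric and submodular, so it has a Gomory–Hu tree [19, 20]. This is a tree on the parties in which deleting any edge $uv$ leaves a component $A_{uv}$ that minimizes $H_A(\psi)$ among the sets separating $u$ from $v$.

By assisted distillation [18], LOCC extracts EPR pairs between $u$ and $v$ from $\varphi$ at rate $\min_AH_A(\varphi)$, where the minimum is over the same sets. This is at least $rH_{A_{uv}}(\psi)$. Devote a fraction $1/(k-1)$ of the copies of $\varphi$ to each edge.

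One party now prepares copies of $\psi$ and distributes them along the tree by Schumacher compression and teleportation. The edge $uv$ needs $H_{A_{uv}}(\psi)$ EPR pairs per copy. ∎

Thus the marginal entropies determine all rates within a factor $k-1$. Taking $\varphi=\psi$ shows that a round trip through EPR pairs retains a fraction $1/(k-1)$ of any pure state. In Theorems 1.1 and 1.2, only the exponent and the constant can be improved.

## 6 Concluding remarks

The characterization (1) needs infinitely many measures even if one tolerates a multiplicative error that grows subpolynomially with the number of parties. We mention some questions left open by the proof.

- The best exponent in Theorems 1.1 and 1.2 lies between $1/38$ and $1$. We did not optimize it, and most of the loss comes from assigning parties to all triples of blocks. Can some finite set of measures achieve a factor $o(k)$?
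- Our estimates say nothing for small $k$. Can a finite set of measures improve on the factor $2$ that the marginal entropies guarantee for three parties?
- Lemma 3.1 uses only the product form of the Kraus operators, so Theorem 4.5 also holds for separable channels. We do not know whether it holds for PPT channels.
- By (13), there are elements of $\mathcal F_k^{\rm pure}$ that strongly distinguish the states $\omega_q$ over different fields. Their existence is deduced from (1), and it would be useful to have explicit formulas for them.
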